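# LOT SIZING WITH INVENTORY BOUNDS AND A SHARED WAREHOUSE: THE TRADE-OFF BETWEEN COST AND SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lot sizing for items that have individual inventory bounds and share one warehouse. Orders are uncapacitated, there is no backlogging, and the fixed and linear costs on orders and inventory are nonnegative. Let $\Delta$ be the largest individual bound, and consider the relaxation that replaces each item by its convex hull. For $0<\varepsilon\le1$ we give a randomized polynomial algorithm that finds a schedule costing at most $1+\varepsilon$ times the value of this relaxation and exceeding the warehouse capacity by $O(\Delta/\varepsilon)$. The excess depends neither on the horizon nor on the number of items. This trade-off is best possible up to a constant factor, both for the relaxation and, unless NP = RP, for every randomized polynomial algorithm. When no excess is allowed, we show that the problem is NP-hard for two items and has a fully polynomial approximation scheme for any fixed number of items.

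*Key words:* Lot sizing, inventory bounds, integrality gap, randomized rounding, hardness of approximation.

## 1. INTRODUCTION

Suppose that $k$ items are ordered over $n$ periods to meet known demands. Each item incurs fixed and linear costs on orders and on inventory, and has its own inventory bounds. The total inventory in each period must also fit into a common warehouse. We call the problem of minimizing total cost the *lot-sizing problem with a shared warehouse*. Throughout, costs are nonnegative, orders are uncapacitated, and demand must be met on time.

**Motivation.** Atamtürk and Küçükyavuz (2005) analyze the single-item polyhedron with inventory bounds and fixed costs. One of their reasons is the expectation, common in this field, that good single-item formulations give good formulations of multi-item problems. The most immediate test of this expectation is a shared warehouse. If the convex hull of every item is known exactly, how much is lost by linking the hulls only through the warehouse constraints?

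General rounding arguments give answers that deteriorate with the horizon, because every period adds a linking constraint. We show that the horizon does not matter, and we determine the order of the loss. Let $\Delta$ be the largest inventory bound of a single item.

1. An extra $O(\Delta/\varepsilon)$ units of space suffice to come within a factor $1+\varepsilon$ of the bound given by the single-item hulls. Such a schedule can be found in randomized polynomial time (Theorem 4, Corollary 5).
2. No extra space is needed if the capacity can be lowered by $\Lambda\gg\Delta$ while raising that bound by only a constant factor. The integrality gap is then $1+O(\sqrt{\Delta/\Lambda})$ (Corollary 6).
3. For every fixed $K\ge1$, with $K\Delta$ extra units of space the gap can be $1+\Omega(1/K)$, and approximating the optimum within $1+\Omega(1/K)$ is NP-hard (Theorem 8).

Thus the best approximation factor with $K\Delta$ extra space is $1+\Theta(1/K)$ as $K$ grows, unless NP = RP. Our constants are large, so these results identify the rate and are not numerical guarantees for instances of practical size.

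**Relevant literature.** Love (1973) solves the single-item problem with bounded inventory in polynomial time, and Atamtürk and Küçükyavuz (2008) give an $O(n^2)$ algorithm that allows inventory fixed costs. Di Summa and Wolsey (2010) obtain convex hulls for a related discrete model. Wolsey (2006) and van den Heuvel and Wagelmans (2008) show that inventory bounds act as production time windows on units of demand. That viewpoint underlies Section 3.1.

For a shared warehouse, Dixon and Poh (1990), Minner (2009), and Melo and Ribeiro (2017) develop heuristics and formulations. Akbalik et al. (2015) prove strong NP-hardness. They also give a polynomial algorithm for a fixed number of items with nonspeculative costs.

Guarantees for relaxations built from single-item hulls go back to Manne (1958); see Aubin and Ekeland (1976) and Vujanic et al. (2016) for general separable problems. A basic solution mixes plans for at most $n$ items, which here gives an excess of $n\Delta$. Independent randomized rounding (Raghavan and Thompson, 1987) gives an excess of $O(\Delta\sqrt{k\log n})$. We know of no earlier guarantee that combines a cost factor near one with an excess independent of both $n$ and $k$.

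Guarantees independent of the horizon are known when each decision concerns one interval of time, as in caching and bandwidth allocation (Albers et al., 1999, Chekuri et al., 2007, Calinescu et al., 2011). We borrow from this literature the idea of sampling and then repairing. In lot sizing, however, one choice of plan affects the entire horizon, and demand cannot be rejected. Our reduction to pairs of plans is the halving technique of discrepancy theory (Lovász et al., 1986). Nesting sign choices along a tree is a familiar device for discrepancy lower bounds, and Charikar et al. (2011) amplify a constraint satisfaction gap into hardness of discrepancy. Section 4 combines these two ideas.

**Outline.** Section 2 formulates the problem and its relaxation. Section 3 develops the rounding algorithm, and Section 4 proves the matching lower bounds. Section 5 treats a fixed number of items with no extra space. Section 6 lists open questions, and the Appendix proves a maximal inequality used in Section 3.

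## 2. LOT-SIZING PROBLEM WITH A SHARED WAREHOUSE

For integers $a,b$ let $[a,b]=\{a,a+1,\dots,b\}$. In period $t\in[1,n]$, item $j\in[1,k]$ has demand $d^j_t$ and inventory bound $u^j_t$. Its fixed and variable order costs are $f^j_t$ and $p^j_t$, and its fixed and variable inventory costs are $g^j_t$ and $h^j_t$. The warehouse capacity is $W_t$. We omit $j$ when discussing one item.

A *plan* for an item is a vector $\pi=(y,x,i,z)$ of order quantities, order indicators, inventories, and inventory indicators such that, with $i_0=0$,
$$
i_{t-1}+y_t-i_t=d_t,\quad 0\le i_t\le u_tz_t,\quad 0\le y_t\le(d_t+u_t)x_t,\quad x_t,z_t\in\{0,1\}
$$
for $t\in[1,n]$. The problem is
$$
\begin{aligned}
\text{(LSSW)}\qquad \min\ &\sum_{j=1}^k\sum_{t=1}^n\big(f^j_tx^j_t+p^j_ty^j_t+g^j_tz^j_t+h^j_ti^j_t\big)\\
\text{s.t. }\ &\sum_{j=1}^k i^j_t\le W_t, && t\in[1,n],\\
&(y^j,x^j,i^j,z^j)\text{ is a plan for item }j, && j\in[1,k].
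\end{aligned}
$$
Let $\mathcal Q^j$ be the convex hull of the plans for item $j$. This is the polytope of Atamtürk and Küçükyavuz (2005) with zero initial inventory. The *relaxation* of LSSW requires only $(y^j,x^j,i^j,z^j)\in\mathcal Q^j$ in the last line. We write OPT and LP for the two optimal values.

**Assumptions.**

- **(A1)** Demands, bounds, and capacities are nonnegative integers, and $\Delta:=\max_{j,t}u^j_t\ge1$.
- **(A2)** All costs are nonnegative rationals.

Rational data and items of different volumes are covered by measuring each item in a sufficiently small unit of space. Costs need not be stationary or nonspeculative.

**Definition 1.** A *schedule* consists of one plan for each item. Its *overflow* is $\max_t(\sum_j i^j_t-W_t)^+$.

For fixed $x$ and $z$ the plans form a network flow polytope, so the extreme points of $\mathcal Q^j$ are integral plans. Linear optimization over $\mathcal Q^j$ is polynomial (Love, 1973, Atamtürk and Küçükyavuz, 2008). Hence, in polynomial time, we can solve the relaxation and write any rational point of $\mathcal Q^j$ as a convex combination of at most $4n+1$ integral plans (Grötschel et al., 1988).

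**Example 1.** Let $d=u=(1,1,1)$. The orders $(2,0,1)$ give inventories $(1,0,0)$, and the orders $(1,2,0)$ give inventories $(0,1,0)$. The midpoint of these plans pays for two orders and never stores more than $1/2$. Every plan that never stores more than $1/2$ needs three orders. □

**Notation.** Let $d_{1t}=d_1+\dots+d_t$. The cumulative order quantity of a plan is $Y_t=y_1+\dots+y_t=d_{1t}+i_t$, with $Y_0=0$. It is nondecreasing in $t$. We write $(a,b]$ for a real interval, which is empty if $a\ge b$, and $\mu$ for length.

## 3. ROUNDING THE RELAXATION

The main step is to round midpoints of pairs of plans. We choose one plan from each pair by a fair coin, and we reduce the resulting overflow by postponing some orders. The difficulty is to repair every period while disturbing each order with only a small probability.

### 3.1. Postponing orders

Let $\pi$ and $\pi'$ be integral plans for the same item, and let $\Omega$ be a union of intervals $(a,a+1]$ with integer $a\ge0$. Think of $\Omega$ as a set of units of demand. We follow $\pi$, except that a unit in $\Omega$ is ordered only when both plans have ordered it. Formally, let
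$$
\hat Y_t=Y_t-\mu\big(\Omega\cap(Y'_t,Y_t]\big).\tag{1}
$$
Put $\hat y_t=\hat Y_t-\hat Y_{t-1}$, $\hat i_t=\hat Y_t-d_{1t}$, and $\hat z=z$. Put $\hat x_t=x_t$ if $\hat y_t=y_t$, and $\hat x_t=\max\{x_t,x'_t\}$ otherwise.

**Proposition 1.** *The vector $\hat\pi=(\hat y,\hat x,\hat i,\hat z)$ is an integral plan with $\hat i\le i$ and $\hat y\le y+y'$.*

*Proof.* Let $M_t=\min\{Y_t,Y'_t\}$. By (1), $M_t\le\hat Y_t\le Y_t$, so $0\le\hat i_t\le i_t\le u_t\hat z_t$. Also $\hat Y_t=\mu((0,Y_t]\setminus\Omega)+\mu((0,M_t]\cap\Omega)$. Therefore
$$
\hat y_t=\mu\big((Y_{t-1},Y_t]\setminus\Omega\big)+\mu\big((M_{t-1},M_t]\cap\Omega\big)\ge0 .
$$
The two sets on the right are disjoint subsets of $(Y_{t-1},Y_t]\cup(Y'_{t-1},Y'_t]$, so $\hat y_t\le y_t+y'_t$. In particular, $\hat y_t>0$ implies $\hat x_t=1$. Finally, $\hat y_t=d_t+\hat i_t-\hat i_{t-1}\le d_t+u_t$, and all these quantities are integers. □

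**Example 1 (cont.)** Here $Y=(2,2,3)$ and $Y'=(1,3,3)$. With $\Omega=(1,2]$ we obtain $\hat Y=(1,2,3)$. The inventory of the first plan is removed by borrowing one order of the second. □

### 3.2. Signed intervals

Let $\mathcal J$ be a finite family of nonempty intervals of $[1,n]$, with repetitions allowed. Each $J\in\mathcal J$ has an *owner* $o(J)$ and an *orientation* $\eta_J\in\{-1,1\}$. Intervals with the same owner are disjoint. Every owner $o$ draws $\sigma_o$ from $\{-1,1\}$ and $\xi_o$ from $(0,1]$. All draws are uniform and independent.

After seeing the draws we *mark* some intervals. Let $X_J=-1$ if $J$ is marked, and $X_J=\eta_J\sigma_{o(J)}$ otherwise.

**Proposition 2.** *Let $R$ and $q$ be positive integers and $\rho=4^{-R}$. There is a marking rule, computable in time polynomial in $n$, $|\mathcal J|$, $R$, and $q$, such that*

*(a) for every outcome of the draws and every period $t$,*
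$$\sum_{J\ni t}X_J\le 8000(q+1)/\rho;$$

*(b) for every $J\in\mathcal J$,*
$$\Pr\big(J\text{ is marked and }\xi_{o(J)}>\rho\ \big|\ \sigma_{o(J)}\big)\le4^{-q}\rho .$$

The rule arranges the intervals in layers and marks them at the base rate $\rho$. This gives the sum in (a) a downward drift from layer to layer. Where the drift proves too weak, the rate is quadrupled for a while, and so on up to rate one.

*Proof.* (*Layers*) Among the inclusionwise maximal members of $\mathcal J$, choose a minimal subfamily with the same union as $\mathcal J$. Call it layer 1, remove it, and repeat to obtain layers $2,3,\dots$. The layers have three properties.

- **(L1)** A period lies in at most two members of a layer. Indeed, of three intervals with a common point, one is covered by the other two.
- **(L2)** The layers having a member that contains $t$ form an initial segment $[1,c(t)]$.
- **(L3)** If $J'$ meets $J$ and lies in the same or an earlier layer, then $J'$ contains the first or the last period of $J$. Indeed, $J'$ is not properly contained in $J$.

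(*The rule*) For $s\in[0,R]$ let
$$
\rho_s=4^s\rho,\qquad \theta_s=\frac{1600(s+q+1)}{\rho_s},\qquad N_s=\frac{2\theta_s}{\rho_s}.
$$
Then $\rho_R=1$, each $N_s$ is an integer, and $5\theta_{s+1}\le2\theta_s$ for $s<R$. Let $X^s_J=-1$ if $\xi_{o(J)}\le\rho_s$, and $X^s_J=\eta_J\sigma_{o(J)}$ otherwise. The mean of $X^s_J$ is $-\rho_s$.

A *run* is a set of consecutive layers. For a run $I$, let $\mathcal J(I,t)$ be the family of intervals in its layers that contain $t$. Call $I$ *$s$-heavy at $t$* if
$$
|I|\le N_s\quad\text{and}\quad\sum_{J\in\mathcal J(I,t)}(X^s_J+\rho_s)>\theta_s .
$$
Every layer is *$0$-alert* at every $t$. For $s<R$, layer $c$ is *$(s+1)$-alert at $t$* if some run that is $s$-heavy at $t$ ends in $[c-N_s+1,c]$.

We mark $J$ if, for some $s\in[0,R]$, we have $\xi_{o(J)}\le\rho_s$ and the layer of $J$ is $s$-alert at some $t\in J$. This can be checked in polynomial time. Note that
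$$
X_J\le X^s_J\quad\text{whenever the layer of }J\text{ is }s\text{-alert at some }t\in J.\tag{2}
$$

(*Part (a)*) Fix $t$ and write $X(I)=\sum_{J\in\mathcal J(I,t)}X_J$. We show by downward induction on $s$ that every run $I\subseteq[1,c(t)]$ of layers that are $s$-alert at $t$ satisfies
$$
X(I)\le5\theta_s-\tfrac12\rho_s|I|.\tag{3}
$$
Part (a) is then the case $s=0$, $I=[1,c(t)]$.

By (L2), $|\mathcal J(I,t)|\ge|I|$. For $s=R$, (2) gives $X(I)\le-|I|$, so (3) holds.

Let $s<R$. Partition $I$ into maximal runs of $(s+1)$-alert layers and maximal runs of the other layers. Call these *alert* and *quiet* runs. A quiet run $I'$ contains no $s$-heavy run, since the last layer of such a run is $(s+1)$-alert. Cutting $I'$ into runs of length at most $N_s$ and using (2), we get
$$
X(I')\le\theta_s\lceil|I'|/N_s\rceil-\rho_s|I'|\le\theta_s-\tfrac12\rho_s|I'|.\tag{4}
$$
For an alert run $I'$, the induction hypothesis gives
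$$
X(I')\le5\theta_{s+1}-\tfrac12\rho_{s+1}|I'|\le2\theta_s-2\rho_s|I'|.\tag{5}
$$
An alert run that lies between two quiet runs has at least $N_s$ layers, by the definition of alert layers. Since $\frac32\rho_sN_s=3\theta_s$, for such a run (5) yields
$$
X(I')\le-\theta_s-\tfrac12\rho_s|I'|.\tag{6}
$$
The number of quiet runs exceeds the number of runs in (6) by at most one, and there are at most two other alert runs. When we add (4), (5), and (6), the constant terms therefore total at most $\theta_s+2\cdot2\theta_s$. This proves (3).

(*Part (b)*) Let $J$ be in layer $c$, let $s<R$, and condition on both draws of $o(J)$. Consider the intervals other than $J$ that meet $J$ and lie in layers $[c-2N_s+1,c]$. Let $\mathcal F_1$ consist of those that contain the first period of $J$, and let $\mathcal F_2$ consist of the rest. By (L3), the members of $\mathcal F_2$ contain the last period of $J$.

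Each of the two families has at most $4N_s$ members, by (L1). Its members share a period of $J$, so their owners are distinct and differ from $o(J)$. Within one family the variables $X^s_{J'}+\rho_s$ are thus independent. They have mean zero and range over an interval of length two. Moreover, as $t$ varies in $J$, the subfamilies of members containing $t$ form a chain under inclusion.

Suppose that layer $c$ is $(s+1)$-alert at some $t\in J$. The heavy run responsible lies in $[c-2N_s+1,c]$, and $J$ contributes at most 2 to its sum. So one of the two families contributes more than $(\theta_s-2)/2$. A sum over a run is the difference of two sums over initial segments of layers. Hence, for some $r\in\{1,2\}$ and some layer $c'$,
$$
\Big|\sum\big(X^s_{J'}+\rho_s:\ J'\in\mathcal F_r,\ t\in J',\ J'\text{ in a layer}\le c'\big)\Big|>\frac{\theta_s-2}{4}\ge\frac{\theta_s}{5}.
$$
Proposition 11 in the Appendix bounds these sums simultaneously over $t$ and $c'$. It shows that this event has probability at most
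$$
2\cdot8\exp\Big(-\frac{\theta_s^2}{200N_s}\Big)=16e^{-4(s+1+q)} .
$$
If $J$ is marked and $\xi_{o(J)}>\rho$, then it is marked through some $s\ge1$. The probability in (b) is therefore at most
$$
\sum_{s\ge1}4^s\rho\cdot16e^{-4(s+q)}\le2e^{-4q}\rho\le4^{-q}\rho.\qquad\square
$$

### 3.3. Pairs of plans

We now express the difference between two plans by signed intervals. Cumulative orders are monotone, so each part of the demand axis produces few intervals of any given scale, however long the horizon is.

**Proposition 3.** *Let $(\pi^+_o,\pi^-_o)$, $o\in O$, be finitely many pairs, each consisting of two integral plans for one item. Let $(\bar y_o,\bar x_o,\bar i_o,\bar z_o)$ be the midpoint of pair $o$, and let $\rho=4^{-R}$ for a positive integer $R$. In polynomial time one can draw integral plans $\hat\pi_o$ for the respective items such that always*
$$
\sum_{o\in O}\hat i_{ot}\le\sum_{o\in O}\bar i_{ot}+96000\,\Delta/\rho,\qquad t\in[1,n],
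$$
*and such that $\mathbb E(\hat i_o,\hat z_o)\le(\bar i_o,\bar z_o)$ and $\mathbb E(\hat y_o,\hat x_o)\le(1+8\rho)(\bar y_o,\bar x_o)$ for every $o$.*

*Proof.* Let $\bar\Delta$ be the power of two with $\Delta\le\bar\Delta<2\Delta$. For integers $a\ge0$ and $\ell\in[0,\log_2\bar\Delta]$, call
$$\big(a2^{-\ell}\bar\Delta,\ (a+1)2^{-\ell}\bar\Delta\big]$$
a *segment* of *level* $\ell$ and *class* $(\ell,a\bmod2)$. Segments of level 0 are *cells*. Every other segment is one half of its *parent*.

The *gap* of pair $o$ in period $t$ is $G_{ot}=(\min\{Y^+_{ot},Y^-_{ot}\},\max\{Y^+_{ot},Y^-_{ot}\}]$. Its length is $|i^+_{ot}-i^-_{ot}|\le\Delta$, so it meets at most two cells. A segment is *active* for $o$ at $t$ if it is a maximal segment contained in $G_{ot}$. The active segments partition the gap. We need two observations.

First, at most one segment of each class is active for $o$ at $t$. For cells this follows from the length of the gap. Two other segments of one class are both left halves or both right halves. If both lie in the gap, then so does the parent of one of them.

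Second, let $\Gamma=(\alpha,\beta]$ be a segment. By monotonicity the sets
$$
\{t:Y^-_{ot}\le\alpha,\ Y^+_{ot}\ge\beta\}\quad\text{and}\quad\{t:Y^+_{ot}\le\alpha,\ Y^-_{ot}\ge\beta\}
$$
are intervals, and at most one of them is nonempty. The periods in which the parent of $\Gamma$ lies in the gap form a subinterval. Thus the periods in which $\Gamma$ is active for $o$ form at most two intervals. Give these intervals the owner $o$ and the class of $\Gamma$. Their orientation is $+1$ if the first set is nonempty and $-1$ otherwise.

Draw $\sigma_o$ and $\xi_o$ once for each pair. By the first observation, Proposition 2 applies to the intervals of each class. Apply it with $q=\ell+1$, using the same draws for all classes. Let $\Omega_o$ be the union of the cells that contain the segment of some marked interval owned by $o$. Let $\pi_o$ be $\pi^+_o$ or $\pi^-_o$ according to the sign $\sigma_o$, and let $\pi'_o$ be the other plan. Define $\hat\pi_o$ from $\pi_o$, $\pi'_o$, and $\Omega_o$ by Proposition 1. Each owner has at most $n$ intervals in each class, so all this takes polynomial time.

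By (1), $\hat i_{ot}-\bar i_{ot}$ is a sum of terms $\pm\mu(\Gamma)/2$, one for each active segment $\Gamma$. The sign is positive exactly when $\pi_o$ is the higher plan at $t$ and $\Gamma\not\subseteq\Omega_o$. This sign is at most $X_J$ for the corresponding interval $J\ni t$. There are two classes on each level, so Proposition 2(a) gives
$$
\sum_o(\hat i_{ot}-\bar i_{ot})\le\sum_{\ell\ge0}2\cdot\frac{2^{-\ell}\bar\Delta}{2}\cdot\frac{8000(\ell+2)}{\rho}=\frac{48000\,\bar\Delta}{\rho}\le\frac{96000\,\Delta}{\rho}.
$$

The bound on $\mathbb E(\hat i_o,\hat z_o)$ follows from $\hat i_o\le i_o$ and $\hat z_o=z_o$. For the orders, note that the level-$\ell$ segments of one cell produce at most $2^{\ell+1}$ intervals owned by $o$. By Proposition 2(b), given $\sigma_o$, the cell lies in $\Omega_o$ with probability at most
$$
\Pr(\xi_o\le\rho)+\sum_{\ell\ge0}2^{\ell+1}4^{-(\ell+1)}\rho=2\rho .
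$$
We have $(\hat y_{ot},\hat x_{ot})=(y_{ot},x_{ot})$ unless $\Omega_o$ contains one of the at most four cells that meet $G_{o,t-1}\cup G_{ot}$. Given $\sigma_o$, this happens with probability at most $8\rho$. When it does, the increase is at most $(y'_{ot},x'_{ot})$. Averaging over $\sigma_o$ completes the proof. □

### 3.4. Arbitrary points of the relaxation

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and let $(\bar y^j,\bar x^j,\bar i^j,\bar z^j)\in\mathcal Q^j$ for $j\in[1,k]$. There is a random schedule that always satisfies*
$$
\sum_ji^j_t\le\sum_j\bar i^j_t+C\Delta/\varepsilon,\qquad t\in[1,n],
$$
*and has $\mathbb E(i^j,z^j)\le(\bar i^j,\bar z^j)$ and $\mathbb E(y^j,x^j)\le(1+\varepsilon)(\bar y^j,\bar x^j)$ for every $j$. For rational input it can be drawn in expected polynomial time.*

*Proof.* Write each point as a convex combination of at most $4n+1$ integral plans, and let $L=\lceil\log_2(k(4n+1))\rceil$.

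We first replace each combination by a list of $2^L$ plans. Divide $(0,1]$ into consecutive intervals whose lengths are the weights of the plans. Draw $\zeta$ uniformly from $(0,1]$. For each $a\in[0,2^L-1]$, list the plan whose interval contains $(a+\zeta)2^{-L}$. A plan of weight $\lambda$ is listed $\lfloor2^L\lambda\rfloor$ or $\lceil2^L\lambda\rceil$ times, and $2^L\lambda$ times in expectation. So the average of each list has the given point as its mean. The total inventory of the averages exceeds $\sum_j\bar i^j_t$ by at most $k(4n+1)2^{-L}\Delta\le\Delta$.

Choose $R$ with $64/\varepsilon\le4^R<256/\varepsilon$. For $r=L-1,\dots,0$, split every list, which has $2^{r+1}$ plans, into pairs. Apply Proposition 3 to the pairs of all items together, with fresh draws and with $\rho^{(r)}=4^{-R-\lfloor r/4\rfloor}$. The resulting plans form the new lists. After the step $r=0$ we have a schedule.

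Step $r$ raises the total inventory of the list averages by at most $2^{-r}\cdot96000\,\Delta/\rho^{(r)}$ in each period. Since $\sum_{r\ge0}2^{-r}/\rho^{(r)}=\frac52\,4^R$, the inventory bound holds with $C=10^8$.

No step increases the expected averages of $i$ and $z$. Since $\sum_{r\ge0}\rho^{(r)}=\frac{16}3\,4^{-R}\le\varepsilon/12$, the expected averages of $y$ and $x$ grow by a factor of at most
$$
\prod_r(1+8\rho^{(r)})\le e^{2\varepsilon/3}\le1+\varepsilon .
$$
The lists have polynomial length, which gives the running time. □

**Corollary 5.** *Suppose that the relaxation is feasible, and let $0<\varepsilon\le1$. A schedule with cost at most $(1+\varepsilon)\mathrm{LP}$ and overflow at most $2C\Delta/\varepsilon$ can be found in expected time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Apply Theorem 4 with $\varepsilon/2$ to an optimal solution of the relaxation. By (A2) the expected cost is at most $(1+\varepsilon/2)\mathrm{LP}$. By Markov's inequality the cost is at most $(1+\varepsilon)\mathrm{LP}$ with probability at least $\varepsilon/4$. Repeat until this occurs. □

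**Corollary 6.** *Let $\kappa\ge1$ and $\Lambda\ge C\kappa\Delta$. Suppose that the relaxation with capacities $W_t-\Lambda$ has a solution of cost at most $\kappa\,\mathrm{LP}$. Then*
$$
\mathrm{OPT}\le\Big(1+3\sqrt{C\kappa\Delta/\Lambda}\Big)\mathrm{LP}.
$$

*Proof.* Let $\varepsilon=\sqrt{C\kappa\Delta/\Lambda}\le1$. Give the assumed solution weight $\varepsilon/\kappa$, and give the remaining weight to an optimal solution of the relaxation. This combination costs at most $(1+\varepsilon)\mathrm{LP}$. It leaves at least $\varepsilon\Lambda/\kappa=C\Delta/\varepsilon$ units of space free in every period. Theorem 4 turns it into a schedule with no overflow and expected cost at most $(1+\varepsilon)^2\mathrm{LP}\le(1+3\varepsilon)\mathrm{LP}$. □

**Remark 1.** If ordering every demand in its own period costs at most $\kappa\,\mathrm{LP}$, then Corollary 6 applies with $\Lambda=\min_tW_t$, provided this is at least $C\kappa\Delta$. For fixed $\kappa$ the relative gap then tends to zero as the warehouse grows compared with one item, uniformly in the horizon.

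## 4. STRENGTH OF THE BOUND

One construction gives both the integrality gap and the hardness result. It has a constant warehouse capacity, and its only nonzero costs are order fixed costs.

### 4.1. The instances

Let $\Phi$ be a CNF formula with $m$ clauses. Each clause has three literals on distinct variables, and each variable occurs in at least one and at most eight clauses. Add two new variables to each clause as positive literals. Under a truth assignment to all variables, the *error* of a clause is the number of its five literals that are true, minus three. If $\Phi$ is satisfiable, some assignment makes every error zero. A clause whose three original literals are false has nonzero error.

**Periods.** Fix a positive integer $H$. A *frame* of depth $H$ is a single period. A frame of depth $h<H$ consists, for each clause in turn, of two idle periods, a *left* frame of depth $h+1$, and a *right* frame of depth $h+1$. The horizon is a frame of depth 0 followed by one more period. There are $(2m)^h$ frames of depth $h$.

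There is one *variable item* for each variable and each frame of depth less than $H$, and one *filler item* for each right frame. Let $\Delta$ equal the total number of items, and let $W_t=(3H+1)\Delta$. Demands and bounds not specified below are zero.

**Variable items.** Consider variable $v$ and a frame $F$ of depth $h<H$, and put $w=(2m)^{-h}$. Take the periods from the start of $F$ to the end of the right frame of the last clause containing $v$. Cut them into consecutive *pieces* $[\tau_{r-1},\tau_r-1]$, $r\in[1,P]$, as follows.

The left and right frames of the clauses containing $v$ are *thick* pieces. Each remaining stretch has at least two periods. Cut it into one or two *thin* pieces, so that the next left frame gets an odd index if $v$ occurs positively in that clause and an even index otherwise. Then $P$ is at least 3 and at most four times the number of occurrences of $v$.

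Let $b_r=\Delta$ for a thick piece and $b_r=1$ for a thin piece. The item has inventory bound $b_r$ on piece $r$ and demand $b_r$ in period $\tau_r$. Its order fixed cost is

- $0$ in period $\tau_0$,
- $w$ in periods $\tau_1$ and $\tau_P$,
- $2w$ in periods $\tau_2,\dots,\tau_{P-1}$,
- $wP$ in all other periods.

A plan costing less than $wP$ orders only in the periods $\tau_r$. In such a plan, $x_{\tau_r}=0$ with $r\ge1$ forces inventory $b_r$ throughout piece $r$ and zero inventory at the end of period $\tau_r$. If $r<P$, it therefore forces $x_{\tau_{r+1}}=1$. The cost of the plan is
$$
w\sum_{r=1}^{P-1}(x_{\tau_r}+x_{\tau_{r+1}})\ge w(P-1),
$$
with equality exactly when $x_{\tau_1},\dots,x_{\tau_P}$ alternate.

Call a plan *regular* if it costs $w(P-1)$. Every other plan costs at least $w$ more. A regular plan is *true* if $x_{\tau_r}=0$ for odd $r$, and *false* otherwise. A true plan holds $b_r$ on every odd piece, and a false plan holds $b_r$ on every even piece. Each kind includes a *lean* plan that holds nothing else. Thus a regular item holds $\Delta$ on the left frame of a clause if its literal there is true, and on the right frame if its literal is false.

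Let $B$ be the sum of $w(P-1)$ over all variable items. The extended formula has $5m$ literal occurrences, so $0<B\le20mH$.

**Filler items.** The filler of a right frame has bound $\Delta$ on that frame and demand $\Delta$ in the next period. Its order fixed cost is 0 in the first period of the frame and $2B$ elsewhere. In a schedule costing less than $2B$, every filler holds $\Delta$ throughout its frame.

### 4.2. Lower bounds

**Proposition 7.** *The instance above has the following properties.*

*(a) It is feasible, and $\mathrm{LP}=B$. If $\Phi$ is satisfiable, then $\mathrm{OPT}=B$.*

*(b) Let $K\ge1$ and $0<\gamma\le1$. Suppose that every assignment falsifies at least $\gamma m$ clauses of $\Phi$, and let $H=\lceil64^2(K+1)^2/\gamma^3\rceil$. Then every schedule with overflow at most $K\Delta$ costs at least $\big(1+\frac{K+1}{160H}\big)B$.*

*Proof.* (a) Every schedule costs at least $B$, so $\mathrm{LP}\ge B$. If the variable items order every demand in its own period and the fillers order for free, the cost is $2B$ and at most $H\Delta$ units of space are used. So the instance is feasible.

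Suppose that an assignment makes all errors zero, and use its lean plans in every frame. The variable items of a frame hold $3\Delta$ on thick pieces in each of its left frames. In each of its right frames they hold $2\Delta$, and the filler adds $\Delta$. So each depth contributes at most $3\Delta$ in any period. Thin pieces contribute at most one unit per item, and hence at most $\Delta$ in total. This schedule is feasible and costs $B$.

For an arbitrary $\Phi$, mix the two lean plans of each item. Give the true plan weight $1/2$ for original variables and $3/4$ for added variables. Every clause then has three true literals on average, and the same count gives $\mathrm{LP}\le B$.

(b) Consider a schedule with overflow at most $K\Delta$ and cost $B'$. We may assume $B'<2B$. Each frame of depth less than $H$ receives a truth assignment from its variable items, where irregular items are counted as true.

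Descend from the frame of depth 0 to a single period. At each depth choose a clause and a side, left or right, uniformly at random. Let $Z_h$ be the error of the clause chosen at depth $h$ if the side is left, and the negative of this error if the side is right. Let $\nu_h$ be the number of irregular items among the five items of this clause in the current frame.

In the period reached, these five items, together with the filler if the side is right, hold at least $(3+Z_h-\nu_h)\Delta$. Put $S=\sum_hZ_h$ and $\nu=\sum_h\nu_h$. The bound on the overflow gives $S-\nu\le K+1$. Since $\nu\ge0$,
$$
\nu\ge S^+-(K+1).\tag{7}
$$

Given the earlier choices, $Z_h$ is symmetric, satisfies $|Z_h|\le3$, and is a nonzero integer with probability at least $\gamma$. Expanding the moments one step at a time, we obtain $\mathbb ES=0$, $\mathbb ES^2\ge\gamma H$, and
$$
\mathbb ES^4\le\sum_{h=0}^{H-1}(6\cdot9h\cdot9+81)\le256H^2 .
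$$
Hölder's inequality gives
$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\gamma^{3/2}\sqrt H}{16}\ge4(K+1).
$$
As $\mathbb ES^+=\mathbb E|S|/2$, inequality (7) yields $\mathbb E\nu\ge K+1$.

A given frame of depth $h$ is reached with probability $w=(2m)^{-h}$. Hence an irregular item of that frame contributes at most $8w/m$ to $\mathbb E\nu$ and at least $w$ to $B'-B$. Therefore
$$
B'-B\ge\frac m8\,\mathbb E\nu\ge\frac{B}{160H}(K+1).\qquad\square
$$

**Theorem 8.** *There is an absolute constant $c_0>0$ such that the following hold for every fixed $K\ge1$, even with a constant warehouse capacity and with order fixed costs only.*

*(a) There is a feasible instance with $\mathrm{LP}>0$ in which every schedule with overflow at most $K\Delta$ costs at least $(1+c_0/K)\mathrm{LP}$.*

*(b) Given a feasible instance and a number $B>0$, it is NP-hard to distinguish the case $\mathrm{OPT}=B$ from the case in which every schedule with overflow at most $K\Delta$ costs at least $(1+c_0/K)B$.*

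*Proof.* For fixed $\gamma$, the factor in Proposition 7(b) is $1+\Omega(1/K)$. For (a), let $\Phi$ consist of all eight clauses on three variables, with $\gamma=1/8$.

For (b), we use the following form of the PCP theorem (Feige, 1998). Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. There is $\gamma>0$ such that it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. For fixed $K$ the depth $H$ is constant, so the instance has size polynomial in $m$. Proposition 7 completes the reduction. □

Consequently, unless NP = RP, no randomized polynomial algorithm guarantees overflow at most $K\Delta$ and cost below $(1+c_0/K)\mathrm{OPT}$. In this worst-case sense, no tractable formulation improves on the single-item hulls by more than a constant factor in the trade-off.

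**Remark 2.** The instances of Theorem 8(a) have a schedule of cost $2\,\mathrm{LP}$ that leaves $\Lambda=2H\Delta$ units of space free. Since $H=\Theta(K^2)$, they have $\mathrm{OPT}\ge(1+\Omega(\sqrt{\Delta/\Lambda}))\mathrm{LP}$. So the square root in Corollary 6 is also best possible for $\kappa=2$.

## 5. A SPECIAL CASE: A FIXED NUMBER OF ITEMS

An overflow of $O(\Delta/\varepsilon)$ is meaningful only when there are many items. For a fixed number of items we can avoid overflow altogether.

First note that a feasible instance has an integral optimal schedule. Fix $x$ and $z$, and let $s_t\ge0$ be the unused space in period $t$, with $s_0=W_0=0$. The warehouse constraints can be written as
$$
s_{t-1}-s_t-\sum_jy^j_t=W_{t-1}-W_t-\sum_jd^j_t .
$$
Together with the inventory balance equations, these form a network flow system with integral data.

**Proposition 9.** *LSSW is NP-hard for two items, even if the warehouse capacity is constant and all individual bounds equal it.*

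*Proof.* Let positive integers $a_1,\dots,a_m$ with sum $2A$ be an instance of PARTITION. Take $n=m+2$ and $W_t=u^j_t=2A$. The demands are $(0,a_1,\dots,a_m,A)$ for item 1 and $(0,\dots,0,A)$ for item 2. Let $f^j_t=1$, $p^j_t=nt$, and $g=h=0$.

If $I_t$ is the total inventory in period $t$, the variable cost is a constant plus $n(nI_n-\sum_{t<n}I_t)$. Let $V$ be its value when $I_1=\dots=I_{n-1}=2A$ and $I_n=0$. Every feasible integral schedule with other totals has variable cost at least $V+n$. With these totals, the total orders are $(2A,a_1,\dots,a_m,0)$.

Thus $\mathrm{OPT}\le V+m+1$ if and only if each of these $m+1$ positive orders can be given entirely to one item. Item 2 must receive exactly $A$, so this requires a subset of $a_1,\dots,a_m$ with sum $A$. Conversely, giving such a subset to item 2 and all other orders to item 1 is feasible. □

**Theorem 10.** *For every fixed $k$, LSSW has a fully polynomial approximation scheme. Its schedules have no overflow.*

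*Proof.* Let $0<\varepsilon\le1$ and $\lambda=1+\varepsilon/(2n)$, so that $\lambda^n\le1+\varepsilon$. Consider one item in an integral optimal schedule. Replacing $Y_t$ by $\min\{Y_t,d_{1n}\}$, we may assume $Y_n=d_{1n}$. Let $\mathcal D=\{0,d_{11},\dots,d_{1n}\}$. Let $\mathcal G$ consist of $\mathcal D$ and all nonnegative numbers $a-\lambda^r$ with $a\in\mathcal D$ and integer $r\ge0$. Then $|\mathcal G|=O(n^2\varepsilon^{-1}\log(d_{1n}+2))$.

Define $\phi_t$ to fix the points of $\mathcal D$, and between consecutive points $b<a$ of $\mathcal D$ by
$$
\phi_t(Y)=\max\{b,\ a-\lambda^t(a-Y)\}.
$$
This function is nondecreasing and $\lambda^t$-Lipschitz, and $\phi_t(Y)\le Y$.

For $t\ge1$ there is $\tilde Y_t\in\mathcal G$ with $\phi_t(Y_t)\le\tilde Y_t\le\phi_{t-1}(Y_t)$. If $Y_t\in\mathcal D$, take $Y_t$ itself. Otherwise $b<Y_t<a$ and $a-Y_t\ge1$. Some $\lambda^r$ with $r\ge0$ then lies between $\lambda^{t-1}(a-Y_t)$ and $\lambda^t(a-Y_t)$, and we take $\max\{b,a-\lambda^r\}$.

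Let $\tilde Y_0=0$ and $\hat Y_t=\max_{s\le t}\tilde Y_s$. Then $\hat Y_t\in\mathcal G$, $d_{1t}\le\hat Y_t\le Y_t$, and
$$
0\le\hat Y_t-\hat Y_{t-1}\le(\tilde Y_t-\tilde Y_{t-1})^+\le\phi_{t-1}(Y_t)-\phi_{t-1}(Y_{t-1})\le(1+\varepsilon)y_t .
$$
So $\hat Y$ defines a plan with the same $x$ and $z$ and no more inventory in any period. Its cost is at most $1+\varepsilon$ times the original cost.

Doing this for every item gives a feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ whose cumulative orders lie in $\mathcal G^1\times\dots\times\mathcal G^k$. The cheapest such schedule is a shortest path in a layered network, with one node for each period and each feasible vector in this product. For fixed $k$ the network has polynomial size. □

## 6. CONCLUDING REMARKS

We have measured how well single-item polyhedra with inventory bounds and fixed costs describe the problem with a shared warehouse. With nonnegative costs, uncapacitated orders, and no backlogging, extra space $K\Delta$ brings the gap down to $1+\Theta(1/K)$ for large $K$, for every horizon and every number of items. Unless NP = RP, no polynomial method achieves a better rate.

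Several questions remain. The constant in Theorem 4 has not been optimized, and we have not tested the rounding computationally. The theorem uses the full hulls $\mathcal Q^j$, and we do not know whether the inequalities of Atamtürk and Küçükyavuz (2005) alone give the same guarantee. Finally, postponement can enlarge an order, so models that also have order capacities require a different repair step.

## 7. APPENDIX: A MAXIMAL INEQUALITY

The following two-parameter form of Hoeffding's bound is a standard consequence of Doob's inequalities. We include the proof for completeness.

**Proposition 11.** *Let $V_1,\dots,V_N$ be independent random variables with mean zero, each confined to an interval of length two. Let $\mathcal A$ and $\mathcal B$ be chains of subsets of $[1,N]$, and write $V(A)=\sum_{r\in A}V_r$. For $a>0$,*
$$
\Pr\Big(\max_{A\in\mathcal A,\,B\in\mathcal B}|V(A\cap B)|>a\Big)\le8e^{-a^2/(2N)} .
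$$

*Proof.* We may add $U=[1,N]$ to both chains. Let $\lambda=a/N$ and $M_A=\max_{B\in\mathcal B}|V(A\cap B)|$. As $A$ increases along $\mathcal A$, the vector $(V(A\cap B))_{B\in\mathcal B}$ is a martingale, so $e^{\lambda M_A}$ is a submartingale. By Doob's maximal inequality, the probability in question is at most $e^{-\lambda a}\,\mathbb Ee^{\lambda M_U}$.

As $B$ increases along $\mathcal B$, $e^{\lambda|V(B)|/2}$ is a nonnegative submartingale. Doob's $L^2$ inequality and Hoeffding's lemma give
$$
\mathbb Ee^{\lambda M_U}\le4\,\mathbb Ee^{\lambda|V(U)|}\le8e^{\lambda^2N/2}.
$$
Substituting $\lambda=a/N$ proves the claim. □
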